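\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Sset}{\mathcal S}
\newcommand{\event}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_F}
\newcommand{\onorm}[1]{\lVert #1\rVert_{\mathrm{op}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{example}[theorem]{Example}
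\newtheorem{remark}[theorem]{Remark}

\title{The Cubic Cost of Distributional Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An algorithm is distributionally private if its output has nearly the same law on any two typical databases drawn from one population. Zhou, Ligett and Wasserman obtained a pure ($\delta=0$) guarantee of this kind for compressed data with $n$ records and up to about $n^{1/6}$ variables. They deleted rare outputs with the help of a reference covariance matrix, and conjectured that such deletion works widely. We determine the sample size that distributional privacy requires when no reference is given. In every smooth model with $d$ parameters, accuracy $\alpha$ requires order $d^2\min\{d,\ln(\eps/\delta)\}/(\alpha\eps)^2$ records. This many suffice whenever the model can be estimated at the parametric rate. Earlier lower bounds were quadratic in $d$. It follows that $n^{1/6}$ is the exact threshold for covariance estimation, and that removing rare outputs has a polynomial cost. We also give tight bounds for principal component analysis and sparse regression, and characterize Gaussian mean estimation in every norm up to logarithmic factors. In the worst case over estimation problems, pure distributional privacy needs the cube of the sample size of pure differential privacy. For general tasks the gap is unbounded.
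\end{abstract}

\section{Introduction}

A hospital that publishes an analysis of its records may want the result to describe the population it serves, and to say nothing about which people happened to be in its files. \emph{Distributional privacy}~\cite{BLR08} formalizes this wish. The law of the output must be nearly the same on any two typical databases from the same population, even if they share no record. Under the name \emph{perfect generalization}~\cite{CLN16}, the same requirement is a basic stability notion in adaptive data analysis. In this work we find how many records it costs.

Our starting point is the compression scheme of Zhou, Ligett and Wasserman~\cite{ZLW09}. Given an $n\times p$ data matrix $X$, they release $\X=\Phi X$, where $\Phi$ is a secret $m\times n$ Gaussian matrix. The likelihood ratio between two inputs is unbounded on rare outputs. They therefore discard every output whose sample covariance is far from a reference matrix $\Sigma_1$. This gives a \emph{pure} guarantee, with no exceptional outputs, together with accurate principal component analysis (PCA), provided that $p=o(n^{1/6}/\sqrt{\ln 2np})$. They conjecture, informally, that rare outputs can commonly be removed in this way.

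The reference matrix must be the same for all databases being compared, and within sampling error of each. A curator who does not know the population has no such matrix. Two questions thus remain. Does estimating $p^2$ parameters really take $p^6$ records? And can rare outputs be removed at little cost by an algorithm that has only the data?

The answers are yes and no, and neither depends on compression or on Gaussian data. Let $\eps$ bound the log likelihood ratio, let $\delta$ be the additive slack allowed for rare outputs, and let $\beta$ be the probability of an atypical database. We show that estimating the $d$ parameters of a smooth model to accuracy $\alpha$ takes
\begin{equation}\label{eq:rate}
\Xi(d)\;=\;\frac{d\,\bigl(d+\ln(1/\beta)\bigr)\,\min\{d,\ \ln(\eps/\delta)\}}{\alpha^2\eps^2}
\end{equation}
records, up to constant factors. For $\delta=0$ this is cubic in $d$. The upper bound follows from standard mechanisms. The lower bound, which applies to every algorithm, is the main contribution.

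Its proof studies the graph in which two populations are adjacent when some database is typical for both. Privacy forces the output law to change slowly along this graph. For two independent parameters drawn from $N(0,R^2I_d)$, the usual chain of statistically indistinguishable populations gives a path of length about $R\sqrt{nd}$. We prove that the expected distance is only $O(1+R\sqrt n)$, however the typical sets are chosen. Saving this factor $\sqrt d$ raises the lower bound from $d^2$ to $d^3$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} gives the definitions. Section~\ref{sec:results} states the results. Section~\ref{sec:graph} develops the lower bound, and Section~\ref{sec:main} proves~\eqref{eq:rate}. The remaining proofs are in the Appendix.

\subsection{Related Work}\label{sec:related}

Distributional privacy is due to Blum, Ligett and Roth~\cite{BLR08}. Cummings et al.~\cite{CLN16} and Bassily and Freund~\cite{BF16} developed its i.i.d.\ form, including mechanisms that calibrate noise to the sampling error. Cummings et al.\ showed that every finite hypothesis class is learnable with $\delta=0$. They also converted pure differential privacy into pure perfect generalization, with a loss that depends on the number of outputs. For $\delta>0$, Bun et al.~\cite{BGH23} and Ghazi et al.~\cite{GKK23} gave conversions with a nearly quadratic overhead in sample size. Our results show that no such conversion exists for $\delta=0$.

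The strongest earlier lower bounds that we know come from the closely related notion of replicability. They are $\widetilde\Omega(d^2)$ for agnostic learning in VC dimension $d$~\cite{BGH23}, and $\Omega(d^2)$ for Euclidean mean estimation~\cite{HIK24}. An information-theoretic proof of the latter appears in~\cite{NSS26}. For mean estimation this route cannot pass $d^2$, because replicable algorithms attain that rate~\cite{HIK24}. Compression has also been studied extensively under ordinary differential privacy, where only one record changes~\cite{BBDS12,Lev25,ZYE26}.

We use several known ideas. The rotation path in Lemma~\ref{lem:metric} is that of Maurey and Pisier~\cite{Pis86}. The correlation test in Theorem~\ref{thm:graph} is in the spirit of fingerprinting~\cite{BUV14}. Steinke and Ullman~\cite{SU16} combined fingerprinting with group privacy to interpolate between pure and approximate differential privacy. Comparing a smooth model with a Gaussian one through a pilot estimate goes back to Le Cam~\cite{LeCam86}. Our upper bounds use the exponential~\cite{MT07}, Gaussian and $K$-norm~\cite{HT10} mechanisms.

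\section{Definitions and preliminaries}\label{sec:def}

A database $X$ consists of $n$ records, and $A(X)$ denotes the law of the output of an algorithm $A$ on $X$. Write $\mu\approx_{\eps,\delta}\nu$ if $\mu(\event)\le e^\eps\nu(\event)+\delta$ and $\nu(\event)\le e^\eps\mu(\event)+\delta$ for all events $\event$. The algorithm is \emph{$\eps$-differentially private}~\cite{DMNS06} if $A(X)\approx_{\eps,0}A(X')$ whenever $X$ and $X'$ differ in one record.

\begin{definition}[\textsc{Distributional Privacy}]\label{def:dp}
An algorithm $A$ is \emph{$(\eps,\delta,\beta)$-distributionally private} on a family $\mathcal P$ of populations if every $P\in\mathcal P$ has a measurable set $\Sset_n(P)$ of databases, its \emph{typical set}, such that
\[
P^n(\Sset_n(P))\ge1-\beta\qquad\text{and}\qquad A(X)\approx_{\eps,\delta}A(X')\quad\text{for all }X,X'\in\Sset_n(P).
\]
The guarantee is \emph{pure} if $\delta=0$.
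\end{definition}

The algorithm may depend on $\mathcal P$ but not on $P$. Perfect generalization~\cite{CLN16} asks instead that $A(X)$ be close to one fixed law with probability $1-\beta$. Definition~\ref{def:dp} implies this with the same parameters, and follows from it with parameters $(2\eps,(1+e^\eps)\delta,\beta)$. Our results therefore apply to both forms.

\medskip\noindent{\bf Notation:}
The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Throughout,
\[
0<\eps\le1,\qquad 0\le\delta\le c_0\eps,\qquad 0<\beta\le\tfrac1{10},\qquad L=\ln(\eps/\delta),\qquad b=\ln(1/\beta).
\]
Here $c_0\le1/e$ is an absolute constant fixed in Section~\ref{sec:graph}, and $L=\infty$ when $\delta=0$. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. For laws with densities $f,f'$, the Hellinger distance is $H=\norm{\sqrt f-\sqrt{f'}}_{L_2}$. Recall that
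\begin{equation}\label{eq:hell}
\TV(P^n,P'^n)\le\sqrt n\,H,\qquad 1-\TV(P^n,P'^n)\ge\tfrac12(1-H^2/2)^{2n}.
\end{equation}

\begin{definition}
An algorithm has \emph{accuracy} $\alpha$ if, for every $P\in\mathcal P$, its error on $X\sim P^n$ is at most $\alpha$ with probability at least $0.9$. A sample size is \emph{feasible} if some $(\eps,\delta,\beta)$-distributionally private algorithm has accuracy $\alpha$ at that size. The smallest feasible size is denoted $n^*$.
\end{definition}

\begin{remark}\label{rem:pad}
An algorithm can ignore surplus records, so every $n\ge n^*$ is feasible. To prove $n^*\ge n_2$, it is therefore enough to fix an integer $n_1<n_2$ and show that every feasible $n\ge n_1$ is at least $n_2$.
\end{remark}

\section{Statistical models and summary of results}\label{sec:results}

Let $\{P_\theta\}$ be indexed by a convex subset of $\R^d$, with densities $f_\theta$. Our smoothness condition is a quantitative form of differentiability in quadratic mean.

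\medskip\noindent{\bf Assumption 1 ($(K,M)$-smoothness):}
There are $\R^d$-valued scores $s_\vartheta$ with $\E_\vartheta s_\vartheta=0$ such that, for all parameters $\theta,\vartheta$ and all $e\in\R^d$,
\[
\E_\vartheta\ip{e}{s_\vartheta}^4\le K^4|e|^4,\qquad
\Bigl\lVert\sqrt{f_\theta}-\sqrt{f_\vartheta}\,\bigl(1+\tfrac12\ip{\theta-\vartheta}{s_\vartheta}\bigr)\Bigr\rVert_{L_2}\le M|\theta-\vartheta|^2 .
\]
Densities and scores are jointly measurable in the parameter and the record.

\medskip
Gaussian location, covariance and regression models with well-conditioned covariance satisfy Assumption~1 with absolute constants; see Appendix~\ref{app:apps}. Our main result is the following. Its proof is in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Let $\{P_\theta:|\theta|<1\}$ be $(K,M)$-smooth, with $d\ge C$, and measure error in Euclidean norm. There is $\alpha_0=\alpha_0(K,M)>0$ such that, for all $\alpha\le\alpha_0$,
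\[
n^*\;\ge\;\frac{c}{K^2}\,\Xi(d)\;=\;\frac{c}{K^2}\cdot\frac{d(d+b)\min\{d,L\}}{\alpha^2\eps^2}.
\]
Suppose also that, for some $K'\ge1$, there are non-private estimators $T_n$ with
\begin{equation}\label{eq:parametric}
P_\theta^n\Bigl(|T_n-\theta|>K'\sqrt{(d+x)/n}\Bigr)\le e^{-x}\qquad\text{for all }\theta,\ x>0,\ n\ge d+x .
\end{equation}
Then $n^*\le CK'^2\,\Xi(d)$.
\end{theorem}

We next treat the three applications that motivated compression in~\cite{ZLW07,ZLW09}. The proof is in Appendix~\ref{app:apps}.

\begin{theorem}\label{thm:apps}
Let $p\ge C$ and $\alpha\le c$.
\begin{enumerate}
\item[(a)] \textup{(Covariance.)} Let the records be $N(0,\Sigma)$ with $I_p/3\preceq\Sigma\preceq3I_p$. For estimating $\Sigma$ in Frobenius norm, $n^*\asymp\Xi(p^2)$. If $L\le p^2$, this order is attained by releasing $\X=\Phi X$ without truncation, where $\Phi$ has independent $N(0,1/n)$ entries and $m\asymp p^2/\alpha^2$ rows.
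\item[(b)] \textup{(PCA.)} Suppose in addition that $\lambda_k(\Sigma)-\lambda_{k+1}(\Sigma)\ge1$, where $1\le k\le p/2$. For estimating the projector onto the top $k$ eigenvectors in Frobenius norm, $n^*\asymp\Xi(kp)$.
\item[(c)] \textup{(Sparse regression.)} Let the records be $(x,y)$, where $x\sim N(0,I_p)$ and $y\mid x\sim N(\ip\gamma x,1)$. Let $\gamma$ have norm at most one and at most $k$ nonzero entries, with $C\le k\le p$. For estimating $\gamma$ in Euclidean norm with $\delta=0$,
\[
n^*\asymp\frac{k^2(k+b)\ln^2(ep/k)}{\alpha^2\eps^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $\alpha,\eps,\beta$. By (a), a covariance matrix can be released with pure distributional privacy exactly when $p=O(n^{1/6})$. The exponent found in~\cite{ZLW09} is thus attainable without a reference matrix, and cannot then be improved. With $\delta=n^{-2}$, plain compression is optimal and reaches $p\asymp(n/\ln n)^{1/4}$. Hence outputs of probability $n^{-2}$ cannot be removed, by truncation or by any other method, without a polynomial increase in sample size. By (b), a fixed number of principal components can be released with $\delta=0$ up to $p\asymp n^{1/3}$.
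\end{remark}

The method is not tied to Euclidean error. For a norm $\norm\cdot$ on $\R^d$ and a known $\Sigma\succ0$, the \emph{average Kolmogorov widths} are
\[
\omega_k=\inf_{\dim E<k}\ \E\,\inf_{e\in E}\norm{\Sigma^{1/2}Z-e},\qquad1\le k\le d,
\]
where $E$ ranges over linear subspaces. Without privacy, the optimal error for the mean of $N(\theta,\Sigma)$ has order $\omega_1/\sqrt n$. With privacy, the whole sequence matters. The next result is proved in Appendix~\ref{app:norm}.

\begin{theorem}\label{thm:norm}
Let $\beta=1/10$ and $n\ge3$. Let $\alpha^*$ be the infimum of the accuracies, in the norm $\norm\cdot$, of distributionally private estimators of $\theta$ on $\{N(\theta,\Sigma):\theta\in\R^d\}$. Then
\[
c\,\Gamma\le\alpha^*\le C\ln^3(2d)\,\Gamma,\qquad\text{where}\quad
\Gamma=\frac1{\eps\sqrt n}\max_{1\le k\le d}\omega_k\sqrt{k\min\{k,L\}} .
\]
\end{theorem}

The next two statements concern learning and the comparison with differential privacy. Both are proved in Appendix~\ref{app:learn}.

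\begin{theorem}\label{thm:learn}
Let $\mathcal H$ have VC dimension $d\ge C$, and let $\alpha\le c$. Every distributionally private agnostic learner for $\mathcal H$ with excess risk $\alpha$, proper or not, needs $c\,\Xi(d)$ records.
\end{theorem}

For $\delta=0$ and fixed $\beta$, the generic learner of~\cite{CLN16} uses $O(\ln^3|\mathcal H|/(\alpha\eps)^2)$ records. It is therefore optimal whenever $\ln|\mathcal H|=O(d)$.

\begin{corollary}\label{cor:cube}
Suppose that a $1$-differentially private algorithm estimates a metric-space valued quantity $t(P)$ to accuracy $\alpha$ from $n_0$ records. Then accuracy $4\alpha$ is attainable from $Cn_0^2(n_0+b)/\eps^2$ records, with $(\eps,0,\beta)$-distributional privacy on the family of all populations. This bound cannot be improved in general by more than a constant factor.
\end{corollary}

The metric structure in Corollary~\ref{cor:cube} is needed, as the following task shows.

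\begin{example}\label{ex:binary}
Let $d$ be a multiple of $200$. Records lie in $\{-1,1\}^d$ and have independent coordinates with means $\theta_j$. All but at most $d/200$ of the means satisfy $|\theta_j|\ge1/2$. The task is to output, with probability at least $0.99$, an index $j$ and a sign $s$ such that $s\theta_j\ge1/2$.
\end{example}

\begin{proposition}\label{prop:binary}
A $1$-differentially private algorithm solves Example~\ref{ex:binary} from $O(1)$ records. Every $(1,0,1/10)$-distributionally private algorithm needs more than $\log_2d-5$ records.
\end{proposition}

All our lower bounds assume privacy only on the stated model, so they also hold when privacy is required for all populations. The upper bounds in Theorems~\ref{thm:main}, \ref{thm:apps} and~\ref{thm:norm} guarantee privacy on the stated model. We make no claims about running time.

\section{Distributional privacy and the graph of typical sets}\label{sec:graph}

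Fix $R>0$ and independent standard Gaussian vectors $g_0,g_1\in\R^d$, and put
\[
\theta_\varphi=R(g_0\cos\varphi+g_1\sin\varphi).
\]
Each $\theta_\varphi$ has law $N(0,R^2I)$, and the law of $(\theta_\varphi,\theta_{\varphi'})$ depends only on $\varphi'-\varphi$. We begin with a statement that does not involve privacy. It limits the average distance in any metric for which a Gaussian mean can be estimated.

\begin{lemma}\label{lem:metric}
Let $\rho$ be a metric on a countable set $V$, with the value $\infty$ allowed, and let $v:\R^d\to V$ be measurable. Suppose that a randomized estimator $\hat v$, computed from $W=\theta+\sigma Z$, satisfies $\Prob[\rho(\hat v,v(\theta))\le1]\ge0.6$ for every $\theta\in\R^d$. Then, for $0<\varphi\le\pi$,
\[
\E\,\rho\bigl(v(\theta_0),v(\theta_\varphi)\bigr)\le21\,(5+\varphi R/\sigma).
\]
\end{lemma}

\begin{proof}
Write $D(\theta,\theta')=\rho(v(\theta),v(\theta'))$.

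\emph{Step 1: a worst-case bound.} If $|\theta-\theta'|\le\sigma/4$, the two laws of $W$ are within $0.1$ in total variation. With positive probability $\hat v$ is then within distance one of both $v(\theta)$ and $v(\theta')$, so $D(\theta,\theta')\le2$. Subdividing a segment gives
\begin{equation}\label{eq:lip}
D(\theta,\theta')\le2+8|\theta-\theta'|/\sigma\qquad\text{for all }\theta,\theta'.
\end{equation}

\emph{Step 2: resampling from the posterior.} Draw $\theta\sim N(0,R^2I)$, then $W$ and $\hat v$, and then a fresh $\theta'$ from the posterior given $W$. Given $(W,\hat v)$, the vectors $\theta$ and $\theta'$ are i.i.d. Define
\[
G=\{\rho(\hat v,v(\theta))\le1\},\qquad w=\Prob[G\mid W,\hat v],\qquad a(\theta)=\Prob[D(\theta,\theta')\le2\mid\theta].
\]
The triangle inequality gives $a(\theta)\ge\E[1_Gw\mid\theta]$. On $G$ we have $w>0$ almost surely, so by Cauchy--Schwarz
\[
0.36\le\Prob[G\mid\theta]^2\le a(\theta)\,\E[1_G/w\mid\theta].
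\]
Conditioning on $(W,\hat v)$ shows that $\E[1_G/w]\le1$. Therefore $\E[1/a(\theta)]<3$.

\emph{Step 3: from probability to expectation.} The pair $(\theta,\theta')$ has the law of $(\theta_0,\theta_{\varphi_0})$, where $\cos\varphi_0=R^2/(R^2+\sigma^2)$. Given $\theta$, the vector $\theta'$ is spherical Gaussian with variance $R^2\sin^2\varphi_0\le2\sigma^2$. Let $F$ be the Euclidean distance from $\theta'$ to the set $\{z:D(\theta,z)\le2\}$. It is a $1$-Lipschitz function of $\theta'$, so Gaussian concentration gives
\[
a(\theta)\le\Prob[F=0\mid\theta]\le\exp\bigl(-\E[F\mid\theta]^2/(4\sigma^2)\bigr).
\]
By~\eqref{eq:lip}, $D(\theta,\theta')\le4+8F/\sigma$. Jensen's inequality now yields
\[
\E D(\theta_0,\theta_{\varphi_0})\le4+16\,\E\sqrt{\ln(1/a(\theta))}\le4+16\sqrt{\ln3}<21 .
\]

\emph{Step 4: rotation.} The hypothesis holds for every smaller $\sigma$, since the estimator can add noise itself. Hence $\E D(\theta_0,\theta_{\varphi'})\le21$ for all $0<\varphi'\le\varphi_0$. Also $\varphi_0\ge\sqrt{2-2\cos\varphi_0}\ge\min\{1,\sigma/R\}$. Split $[0,\varphi]$ into $\lceil\varphi/\varphi_0\rceil\le5+\varphi R/\sigma$ equal parts and apply the triangle inequality.
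\end{proof}

\begin{remark}
Inequality~\eqref{eq:lip} alone loses a factor $\sqrt d$, and this loss is real if one endpoint is fixed. For example, the integer $v(\theta)=\lfloor c(d+|\theta|^2/\sigma^2)^{1/2}\rfloor$ can be estimated from $|W|$, yet $v(\sigma Z)-v(0)$ has order $\sqrt d$. This is why both endpoints in the lemma are random.
\end{remark}

To apply the lemma, we need the database to be no more informative than one Gaussian observation.

\begin{definition}
A family $\{P_\theta:\theta\in\R^d\}$ is \emph{$\kappa$-regular at $n$} if the following hold.
\begin{enumerate}
\item[(i)] $H(P_\theta,P_{\theta'})\le\kappa|\theta-\theta'|$ for all $\theta,\theta'$.
\item[(ii)] For $\sigma=1/(\kappa\sqrt n)$, one randomized map turns $\theta+\sigma Z$ into a database whose law is within $1/5$ of $P_\theta^n$ in total variation, for every $\theta$.
\end{enumerate}
\end{definition}

\begin{procedure}[\textsc{The Graph of Typical Sets}]\label{proc:graph}
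Let $A$ be distributionally private on a family that is $\kappa$-regular at $n$. Let $V$ be a multiple of the lattice $\mathbb Z^d$, so fine that the nearest lattice point $v(\theta)$ is always within $\sigma/100$ of $\theta$. Join $v,v'\in V$ if $\Sset_n(P_v)\cap\Sset_n(P_{v'})\ne\emptyset$. Let $D(\theta,\theta')$ be the graph distance between $v(\theta)$ and $v(\theta')$. Let $Q_\theta$ be the law of the output when $X$ is drawn from $P_{v(\theta)}^n$ conditioned on $\Sset_n(P_{v(\theta)})$.
\end{procedure}

The lattice serves only to make all these objects measurable in $\theta$. By~\eqref{eq:hell},
\begin{equation}\label{eq:close}
\TV\bigl(Q_\theta,\ \text{law of the output on }X\sim P_\theta^n\bigr)\le0.01+\beta\le0.11 .
\end{equation}
Averaging shows that $Q_\theta\approx_{\eps,\delta}A(X)$ for every $X\in\Sset_n(P_{v(\theta)})$. Each edge thus accounts for two comparisons. Summing a geometric series, we find that $D(\theta,\theta')\le j$ implies
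\begin{equation}\label{eq:group}
Q_\theta(\event)\le e^{2j\eps}Q_{\theta'}(\event)+(e^{2j\eps}-1)e^{-L}\qquad\text{for all }\event .
\end{equation}
The following theorem is the source of the lower bounds in Theorems~\ref{thm:main}--\ref{thm:learn}.

\begin{theorem}\label{thm:graph}
In the setting of Procedure~\ref{proc:graph}, let $n\ge b$ and $\Lambda=\kappa R\sqrt{nd/(d+b)}$. There are absolute constants $C_1,t_0$ with the following properties.
\begin{enumerate}
\item[(i)] For $0<\varphi\le\pi$, we have $D(\theta_0,\theta_\varphi)\le C_1(1+\varphi\Lambda)$ with probability at least $0.95$.
\item[(ii)] Let $Y$ be the output on $X\sim P_{\theta_0}^n$, and let $u(Y)\in\R^d$ satisfy $|u(Y)|\le1$. If $\Prob[\ip{u(Y)}{\theta_0}\ge tR]\ge1/2$ for some $t\ge t_0$, then
\[
\eps\Lambda\ge c\,t\min\{t,\sqrt L\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given $\theta+\sigma Z$, simulate a database $X$. Let $\hat v$ be the first vertex, in a fixed enumeration, whose typical set contains $X$; if there is none, choose any vertex. With probability at least $1-0.2-0.01-\beta>0.6$ we have $X\in\Sset_n(P_{v(\theta)})$. In that case $\hat v$ is equal or adjacent to $v(\theta)$. Lemma~\ref{lem:metric} gives
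\[
\E D(\theta_0,\theta_\varphi)\le21(5+\varphi\kappa R\sqrt n).
\]
For small $\beta$ there is a second bound. Put $r=\kappa^{-1}\sqrt{b/(6n)}$, so that $r>0.6\sigma$. If $|v-v'|\le r$, then $H(P_v,P_{v'})^2\le b/(6n)\le1/6$, and~\eqref{eq:hell} gives
\[
1-\TV(P_v^n,P_{v'}^n)\ge\tfrac12e^{-b/3}>2\beta .
\]
The two typical sets must then intersect. Cutting a segment into pieces of length at most $r/2$ gives $D(\theta,\theta')\le1+2|\theta-\theta'|/r$. Since $\E|\theta_0-\theta_\varphi|\le\varphi R\sqrt d$,
\[
\E D(\theta_0,\theta_\varphi)\le1+5\varphi\kappa R\sqrt{nd/b}.
\]
Take the smaller of the two bounds and apply Markov's inequality.

(ii) Let $s=\min\{t,\sqrt L\}$. Choose $\varphi\in(0,\pi/2]$ with $t\sin\varphi=s$, so that $\varphi\le2s/t$. The vector $g=g_0\sin\varphi-g_1\cos\varphi$ is standard Gaussian and independent of $\theta_\varphi$. Consider the random set of outputs
\[
\event=\{y:\ip{u(y)}g\ge s\}.
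\]
If $y\sim Q_{\theta_0}$, then $\ip{u(y)}{g_0}\ge t$ with probability at least $0.39$, by~\eqref{eq:close}. The vector $g_1$ is symmetric and independent of $(g_0,y)$. Hence $\E Q_{\theta_0}(\event)\ge0.19$. If instead $y\sim Q_{\theta_\varphi}$, then $y$ is independent of $g$, so $\E Q_{\theta_\varphi}(\event)\le e^{-s^2/2}$.

Apply~\eqref{eq:group} with $j=C_1(1+\varphi\Lambda)$ to each $(g_0,g_1)$ for which the bound in (i) holds, and average. This gives
\[
0.19-0.05\le e^{2j\eps}\bigl(e^{-s^2/2}+e^{-L}\bigr)\le2e^{2j\eps-s^2/2}.
\]
Since $\eps\le1$, it follows that $s^2/2\le3+2C_1+4C_1\eps\Lambda s/t$. Fix $t_0$ and $c_0$ so that $t_0^2$ and $\ln(1/c_0)$ are both at least $4(3+2C_1)$. Then $\eps\Lambda\ge st/(16C_1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We combine Theorem~\ref{thm:graph} with two lemmas, proved in Appendices~\ref{app:sim} and~\ref{app:release}. The first shows that smooth families are regular once $n$ has order $d^2$, which is below the bound we want to prove.

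\begin{lemma}\label{lem:sim}
A $(K,M)$-smooth family indexed by $\R^d$ is $16K$-regular at every $n\ge(1+M/K^2)^2d^2$.
\end{lemma}

The second supplies the upper bounds. Let $\mathcal T$ be a bounded subset of a Euclidean space and let $h\ge1$. Say that $\mathcal T$ has \emph{local entropy at most $h$} if, for all $\eta>0$ and $r\ge2$, every $\eta$-separated subset of $\mathcal T$ has at most $r^h$ points within distance $r\eta$ of any given point of $\mathcal T$.

\begin{lemma}\label{lem:release}
Let $\mathcal T$ have local entropy at most $h$. Suppose that a statistic $T$ and points $t(P)\in\mathcal T$ satisfy $P^n(|T-t(P)|>\Delta)\le\beta/2$ for all $P\in\mathcal P$. Then an $(\eps,\delta,\beta)$-distributionally private algorithm estimates $t(P)$ with accuracy $66\Delta\sqrt{h\min\{h,L\}}/\eps$.
\end{lemma}

We also use a chain rule. Let $\psi$ map a convex set into the parameter set of a $(K,M)$-smooth family. Suppose that its Jacobian $\psi'$ has operator norm at most $\lambda_1$ and is $\lambda_2$-Lipschitz. Taylor's formula, with the scores $\psi'(\vartheta)^Ts_{\psi(\vartheta)}$, shows that
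\begin{equation}\label{eq:chain}
\{P_{\psi(\theta)}\}\ \text{ is }\ (\lambda_1K,\ \lambda_1^2M+\lambda_2K)\text{-smooth}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $\psi(\theta)=\theta/\sqrt{1+|\theta|^2}$ sends $\R^d$ into the unit ball and preserves directions. It has $\lambda_1=1$ and $\lambda_2\le C$. By~\eqref{eq:chain} and Lemma~\ref{lem:sim}, the family $\{P_{\psi(\theta)}\}$ is $16K$-regular at every
\[
n\ge n_1:=\lceil C_{K,M}\,d^2+b\rceil,
\]
where $C_{K,M}$ depends only on $K$ and $M$. Let such an $n$ be feasible, with output $Y$.

Take $\alpha\le1/10$ and $R=8\alpha/\sqrt d$. For large $d$, with probability at least $0.8$ we have both $6\alpha\le|\theta_0|\le10\alpha$ and $|Y-\psi(\theta_0)|\le\alpha$. On this event $|\psi(\theta_0)|\ge4\alpha$, so the angle between $Y$ and $\theta_0$ is at most $\arcsin(1/4)$. Consequently
\[
\ip{Y/|Y|}{\theta_0}\ge4\alpha=R\sqrt d/2 .
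\]
Theorem~\ref{thm:graph}(ii), with $t=\sqrt d/2$, gives
\[
\eps\cdot16K\cdot8\alpha\sqrt{n/(d+b)}\ \ge\ c\sqrt{d\min\{d,L\}} .
\]
Thus $n\ge c\,\Xi(d)/K^2$. This quantity exceeds $n_1$ when $\alpha\le\alpha_0(K,M)$, so Remark~\ref{rem:pad} gives the lower bound.

For the upper bound, the unit ball has local entropy at most $3d$, because $(2r+1)^d\le r^{3d}$ for $r\ge2$. Apply Lemma~\ref{lem:release} with $\Delta=K'\sqrt{(d+b+1)/n}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

Assumption~1, applied on a fine subdivision of a segment, gives $H(P_\theta,P_{\theta'})\le K|\theta-\theta'|/2$. It remains to simulate a database from $W=\theta+\sigma Z$, where $\sigma=1/(16K\sqrt n)$.

\begin{procedure}[\textsc{Simulation by Pairwise Choice}]
Draw a standard Gaussian $Z'$. Put $\vartheta=W+\sigma Z'$ and $W'=W-\sigma Z'$, which are independent $N(\theta,2\sigma^2I)$ vectors. Draw $x_i,x_i'$ independently from $P_\vartheta$ for $i=1,\dots,n$. Let $B$ be the $n\times d$ matrix with rows
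\[
a_i=\sqrt{\pi/2}\,\bigl(s_\vartheta(x_i)-s_\vartheta(x_i')\bigr).
\]
If $2\sigma^2\onorm B^2>1$, output an arbitrary database. Otherwise draw $\zeta\sim N(0,I_n-2\sigma^2BB^T)$ and compute $U=B(W'-\vartheta)+\zeta$. The $i$th record is $x_i$ if $U_i>0$, and $x_i'$ otherwise.
\end{procedure}

We first bound the probability of the exceptional case. Condition on $\vartheta$. For unit vectors $e$ we have $\E\ip e{a_1}^4\le(2\pi K^2)^2$. Hence $\onorm{\E a_1a_1^T}\le2\pi K^2$ and $\E|a_1|^4\le(2\pi K^2d)^2$. Bounding the fluctuation of $B^TB$ in Frobenius norm,
\[
\E\onorm B^2\le2\pi K^2(n+d\sqrt n)\le4\pi K^2n .
\]
By Markov's inequality the exceptional case has probability at most $8\pi/256<0.1$.

Outside that case, the law of $U$ given $\vartheta$ and all the $x_i,x_i'$ is $N(Be,I_n)$, where now $e=\theta-\vartheta$. At a cost of $0.1$ in total variation we may suppose that $U$ always has this law. Put $\ell=\ip e{s_\vartheta}$ and $G(t)=\int_0^te^{-\pi r^2/4}\,dr$. Then $x_i$ is chosen with probability $\frac12+\frac12G(\ell(x_i)-\ell(x_i'))$. As $G$ is odd, the records are i.i.d.\ given $\vartheta$, with density
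\[
q=f_\vartheta(1+z),\qquad z(x)=\E_{x'\sim P_\vartheta}\,G\bigl(\ell(x)-\ell(x')\bigr).
\]
We have $|G(t)|\le|t|$, $|G(t)-t|\le t^2$ and $\E_\vartheta\ell=0$. Therefore
\[
\norm z_{L_4(P_\vartheta)}\le2K|e|,\qquad\norm{z-\ell}_{L_2(P_\vartheta)}\le4K^2|e|^2 .
\]
Since $|\sqrt{1+z}-1-z/2|\le z^2/2$, Assumption~1 gives $H(q,f_\theta)\le(4K^2+M)|e|^2$. Now use~\eqref{eq:hell} and $\E|e|^2=2\sigma^2d$. The remaining error in total variation is at most
\[
2(4K^2+M)\sigma^2d\sqrt n=\frac{(4+M/K^2)\,d}{128\sqrt n}<0.1 .
\]
The two errors sum to less than $1/5$. \qed

\section{Proof of Lemma~\ref{lem:release}}\label{app:release}

We use a standard criterion. Suppose that $\ell=\ln(d\mu/d\nu)$ satisfies
\begin{equation}\label{eq:tail}
\mu(\ell>r\eps)\le e^{-rL}\qquad\text{for all }r\ge1 .
\end{equation}
Then $\mu(\event)-e^\eps\nu(\event)\le\E_\mu(\ell-\eps)_+\le\eps e^{-L}=\delta$ for every $\event$. For two Gaussians with covariance $\tau^2I$ and means at distance $a\tau$, the variable $\ell$ is $N(a^2/2,a^2)$. In that case~\eqref{eq:tail} holds whenever $a\le\eps/(3\sqrt L)$.

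\begin{procedure}[\textsc{Release on a Net}]
If $L\ge h$, put $\eta=4\Delta h/\eps$. If $L<h$, put $\tau=6\Delta\sqrt L/\eps$ and $\eta=\tau\sqrt h$. Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal T$. In the first case, output $y\in\mathcal N$ with probability proportional to $\exp(-h|y-T|/\eta)$. In the second, output the point of $\mathcal N$ nearest to $T+\tau Z$.
\end{procedure}

Take $\Sset_n(P)=\{X:|T(X)-t(P)|\le\Delta\}$. On this set $T$ varies by at most $2\Delta$. In the first case each weight varies by a factor at most $e^{\eps/2}$, which gives pure privacy. In the second case privacy follows from~\eqref{eq:tail}.

For accuracy, fix $X\in\Sset_n(P)$. Since $\Delta\le\eta$, some $y_0\in\mathcal N$ has $|y_0-T|\le2\eta$. For an integer $i\ge11$, at most $(i+1)^h$ net points $y$ satisfy $i\eta\le|y-t(P)|<(i+1)\eta$. Each of them has $|y-T|-|y_0-T|\ge(i-3)\eta$.

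In the first case such a point has probability at most $e^{-(i-3)h}$. In the second, the halfspace on which $y$ is preferred to $y_0$ lies at distance at least $(i-3)\eta/2$ from $T$. The probability of $y$ is then at most $e^{-(i-3)^2h/8}\le e^{-(i-3)h}$. Since $\sum_{i\ge11}((i+1)e^{3-i})^h<0.01$, the error is below $11\eta$ with probability at least $0.99-\beta/2>0.9$. \qed

\section{Proof of Theorem~\ref{thm:apps}}\label{app:apps}

We first verify Assumption~1 for $N(0,\Sigma)$ on the convex set $I/3\preceq\Sigma\preceq3I$, with the Frobenius norm. Along a segment $\Sigma_t=\Sigma+tV$, put $B=\Sigma_t^{-1/2}V\Sigma_t^{-1/2}$ and $z=\Sigma_t^{-1/2}x$. The log density $\ell$ has derivatives
\[
\ell'=\tfrac12(z^TBz-\tr B),\qquad\ell''=\tfrac12\tr B^2-z^TB^2z .
\]
Under $N(0,\Sigma_t)$ we have $\norm{\ell'}_{L_4}\le C\fnorm V$ and $\norm{\ell''}_{L_2}\le C\fnorm V^2$. Since $(\sqrt f)''=\sqrt f\,(\ell''/2+\ell'^2/4)$, Taylor's formula gives $(C,C)$-smoothness. The same argument applies to $N(\theta+te,I)$, where $\ell'$ is $N(0,|e|^2)$ and $\ell''=-|e|^2$.

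For the upper bounds let $\hat\Sigma=X^TX/n$. The $p\times p$ matrices of rank at most $r$ and unit Frobenius norm have an $\eta$-net of size $(9/\eta)^{(2p+1)r}$~\cite[Lemma~3.1]{CP11}. For each such $V$, the centered variable $x^TVx-\tr(V\Sigma)$ has bounded subexponential norm. Bernstein's inequality and the usual net argument~\cite{Ver18} show that, for $n\ge rp+s$, with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:lowrank}
\sup\bigl\{\ip{\hat\Sigma-\Sigma}V:\operatorname{rank}V\le r,\ \fnorm V\le1\bigr\}\le C\sqrt{(rp+s)/n}.
\end{equation}

\begin{proof}[Proof of (a)]
For the lower bound, apply Theorem~\ref{thm:main} to $\Sigma=I+\theta/2$, where $\theta$ is symmetric with zero diagonal and $\fnorm\theta<1$. For the upper bound, apply Lemma~\ref{lem:release} with $T=\hat\Sigma$, $h=3p^2$ and $\Delta=C\sqrt{(p^2+b)/n}$, using~\eqref{eq:lowrank} with $r=p$.

Now let $L\le p^2$, $m=\lceil Cp^2/\alpha^2\rceil$ and $n\ge C'\Xi(p^2)$. By taking $C'$ large we can make $\Delta\sqrt{mL}/\eps$ and $\Delta/\alpha$ as small as we wish. Given $X$, the rows of $\X$ are i.i.d.\ $N(0,\hat\Sigma)$. Hence $\X^T\X/m$ has accuracy $\alpha$.

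Take the typical set $\{\fnorm{\hat\Sigma-\Sigma}\le\Delta\}$. For two databases in it, put $B=\hat\Sigma_1^{1/2}\hat\Sigma_2^{-1}\hat\Sigma_1^{1/2}-I$, so that $\fnorm B\le C\Delta$. Under the first database, the log likelihood ratio of $\X$ has the law of
\[
\tfrac12\sum_{i=1}^m\bigl(Z_i^TBZ_i-\ln\det(I+B)\bigr),
\]
with independent standard Gaussian $Z_i$. Its mean is at most $Cm\Delta^2$. By Bernstein's inequality it exceeds its mean by $C\Delta(\sqrt{mrL}+rL)$ with probability at most $e^{-rL}$. As $L\le m$, this gives~\eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of (b)]
For $\theta\in\R^{(p-k)\times k}$ with $\fnorm\theta<1$, let $\Sigma=I+\Pi(\theta)$, where
\[
\Pi(\theta)=\begin{pmatrix}I\\ \theta\end{pmatrix}(I+\theta^T\theta)^{-1}\begin{pmatrix}I&\theta^T\end{pmatrix}
\]
is the projector onto the graph of $\theta$. The first two derivatives of $\Pi$ are bounded by absolute constants in Frobenius norm. By~\eqref{eq:chain}, this family is $(C,C)$-smooth. The blocks of $\Pi$ satisfy $\Pi_{21}=\theta\Pi_{11}$ and $\Pi_{11}\succeq I/2$. Thus $\fnorm{Y-\Pi}\le\alpha\le1/4$ implies $\fnorm{Y_{21}Y_{11}^{-1}-\theta}\le8\alpha$. Theorem~\ref{thm:main} applies with $d=k(p-k)\ge kp/2$.

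For the upper bound, let $\Pi$ and $\hat\Pi$ be the top $k$ projectors of $\Sigma$ and $\hat\Sigma$. The eigenvalue gap (see~\cite{VL13}) and the optimality of $\hat\Pi$ give
\[
\tfrac12\fnorm{\hat\Pi-\Pi}^2\le\ip\Sigma{\Pi-\hat\Pi}\le\ip{\hat\Sigma-\Sigma}{\hat\Pi-\Pi}.
\]
By~\eqref{eq:lowrank} with $r=2k$, we may take $T=\hat\Pi$ and $\Delta=C\sqrt{(kp+b)/n}$ in Lemma~\ref{lem:release}. Differences of rank $k$ projectors have rank at most $2k$. The net bound above therefore shows that these projectors have local entropy at most $Ckp$.
\end{proof}

\begin{proof}[Proof of (c)]
\emph{Upper bound.} Let $U=n^{-1}\sum_iy_ix_i$, and let $S$ be the support of $\gamma$. For $n\ge k+\ln p+b$, Bernstein's inequality shows that, with probability at least $1-\beta/2$,
\[
\norm{U-\gamma}_\infty\le\tau:=C\sqrt{(\ln p+b)/n},\qquad|(U-\gamma)_S|\le\Delta:=C\sqrt{(k+b)/n}.
\]
Let $T$ and $t(P)$ be obtained by soft thresholding $U$ and $\gamma$ at level $\tau$. On this event both vanish outside $S$, so $|T-t(P)|\le\Delta$. The $k$-sparse vectors in the unit ball have local entropy at most $Ck\ln(ep/k)$, by the bound $\binom pk(2r+1)^k$. Lemma~\ref{lem:release} gives error $C\Delta k\ln(ep/k)/\eps$ about $t(P)$, and $|t(P)-\gamma|\le\tau\sqrt k$. Both are at most $\alpha/2$ at the claimed sample size.

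\emph{Lower bound.} A record is centered Gaussian with covariance
$\left(\begin{smallmatrix}I&\gamma\\ \gamma^T&1+|\gamma|^2\end{smallmatrix}\right)$,
whose spectrum lies in $[1/3,3]$. By~\eqref{eq:chain}, the model is $(C,C)$-smooth in $\gamma$. Fixing the support and applying Theorem~\ref{thm:main} settles the case of bounded $p/k$. We may thus assume that $q=\lfloor p/(2k)\rfloor$ exceeds a large constant.

Form $2k$ disjoint blocks of $q$ coordinates, indexed by $(i,\pm)$ for $i\le k$. Choose a position $j_i^\pm$ in each block, uniformly and independently. Put $R=8\alpha/\sqrt k$ and $\chi(t)=Rt_+^2/(R^2+t_+^2)$. With $e_j$ the standard basis vectors, define
\[
\gamma(\theta)=\sum_{i=1}^k\Bigl(\chi(\theta^{(i)})\,e_{j_i^+}+\chi(-\theta^{(i)})\,e_{j_i^-}\Bigr),\qquad\theta=(\theta^{(1)},\dots,\theta^{(k)})\in\R^k .
\]
This vector is $k$-sparse and has norm at most $8\alpha$. The map has $\lambda_1=1$ and $\lambda_2\le4/R$. For every choice of positions, $\{P_{\gamma(\theta)}\}$ is therefore $C$-regular at all $n\ge n_1:=\lceil Ck^3/\alpha^2+b\rceil$. Let such an $n$ be feasible.

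Call the $k$ blocks $(i,\sgn\theta_0^{(i)})$ \emph{active}. An output \emph{finds} a block if its largest coordinate in that block, with ties broken by a fixed rule, is at the chosen position. Let $\event$ be the set of outputs that find at least $k/8$ active blocks.

With probability at least $0.9$, at least $k/4$ coordinates of $\theta_0$ have absolute value at least $R$. The corresponding entries of $\gamma(\theta_0)$ are at least $R/2$. Missing such a block costs at least $R^2/8=8\alpha^2/k$ in squared error, so an accurate output misses at most $k/8$ of them. By~\eqref{eq:close}, $\E Q_{\theta_0}(\event)\ge0.69$.

Rounding to the lattice does not reverse signs. Hence $Q_{-\theta_0}$ does not depend on the positions in the active blocks, and $\E Q_{-\theta_0}(\event)\le2^kq^{-k/8}$. Since $\theta_\pi=-\theta_0$, Theorem~\ref{thm:graph}(i) and~\eqref{eq:group} give
\[
0.64\le\exp\bigl(2C_1\eps(1+\pi\Lambda)\bigr)\,2^kq^{-k/8}.
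\]
Thus $\eps\Lambda\ge ck\ln q$, where $\Lambda=C\alpha\sqrt{n/(k+b)}$. This is the claimed bound on $n$. It exceeds $n_1$ for large $q$, so Remark~\ref{rem:pad} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

After a linear change of coordinates we may take $\Sigma=I$. We use three classical facts.
\begin{enumerate}
\item[(F1)] For a seminorm $N$, we have $(\E N(Z)^2)^{1/2}\le C\,\E N(Z)$. If $\Prob[N(Z)\le1]\ge1/4$, then $\E N(Z)\le C$. See~\cite{Pis86}.
\item[(F2)] For a norm $N$ with dual norm $N_*$, and $2\le k\le d$, there is a subspace of codimension less than $k$ on which $\sqrt k\,|e|\le C\,\E N(Z)\,N_*(e)$. This is the low $M^*$ estimate~\cite{PT86}.
\item[(F3)] For square-integrable functions with values in a $d$-dimensional normed space, the map $f(Z)\mapsto\sum_iZ_i\,\E[Z_if(Z)]$ has $L_2$ norm at most $C\ln(2d)$. This is Pisier's $K$-convexity bound~\cite[Chapter~2]{Pis89}.
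\end{enumerate}

\begin{proof}[Proof of the lower bound]
By sufficiency of the sample mean, the family is $1$-regular at every $n$. Let $Y$ be a private estimator with accuracy $\alpha>0$. Write $B$ and $B_2$ for the unit balls of $\norm\cdot$ and $|\cdot|$. We claim that there are absolute constants $c_1,c_2>0$ such that, for $2\le k\le d$,
\begin{equation}\label{eq:far}
\Prob[Z\in rB+tB_2]<1/4,\qquad\text{where }t=c_1\sqrt k,\quad r=c_2\omega_k .
\end{equation}
Suppose not, and let $N$ be the norm with unit ball $rB+tB_2$. By (F1), $\E N(Z)\le C$. If $c_1$ is small enough, (F2) gives a subspace $F$ of codimension less than $k$ on which
\[
2t|e|\le N_*(e)=r\norm e_*+t|e| .
\]
Hence $N_*\le2r\norm\cdot_*$ on $F$. By duality,
\[
\inf_{e\in F^\perp}\norm{Z-e}=\sup\{\ip eZ:e\in F,\ \norm e_*\le1\}\le2rN(Z).
\]
Thus $\omega_k\le Cr$, which is false for small $c_2$. This proves~\eqref{eq:far}.

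Put $R=2\alpha/r$. With probability at least $0.65$ we have both $\norm{Y-\theta_0}\le\alpha$ and $\theta_0\notin2\alpha B+tRB_2$. The convex set $Y+\alpha B$ then contains $\theta_0$ and is disjoint from $tRB_2$. Let $z$ be its point of least Euclidean norm, and put $u(Y)=z/|z|$. Convexity gives $\ip{u(Y)}{\theta_0}\ge|z|>tR$. If $t\ge t_0$, Theorem~\ref{thm:graph}(ii) yields
\[
\alpha\ge c\,\omega_k\sqrt{k\min\{k,L\}}\big/(\eps\sqrt n).
\]

Only bounded values of $k$ remain. Since $\omega_k\le\omega_1=\E\norm Z$, it is enough to show that $\alpha\ge c\,\omega_1/(\eps\sqrt n)$. Fix a small absolute constant $\eps_0$.

If $\eps\le\eps_0$, put $R=\eps_0/(\eps\sqrt n)$. Theorem~\ref{thm:graph}(i) and~\eqref{eq:group} give $\TV(Q_{\theta_0},Q_{-\theta_0})\le0.1$ with probability at least $0.95$. By~\eqref{eq:close}, the balls of radius $\alpha$ about $\theta_0$ and $-\theta_0$ then intersect, so $\norm{\theta_0}\le\alpha$. Now (F1) gives $R\omega_1\le C\alpha$.

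If $\eps>\eps_0$, use the prior $N(0,I/n)$, whose posterior covariance is $I/(2n)$. Anderson's inequality gives $\Prob[\norm Z\le\alpha\sqrt{2n}]\ge0.9$, and (F1) applies again.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $J$ be the least integer with $2^J>d$. For $0\le j<J$, choose a subspace $E_j$ of dimension less than $2^j$ that attains $\omega_{2^j}$ within a factor two. Let $a_j(Z)$ be a measurably chosen nearest point to $Z$ in $E_j$. Applying (F3) and (F1) to $Z-a_j(Z)$ gives a linear map $A_j$, with range in $E_j$, such that
\[
\E\norm{Z-A_jZ}\le C\ln(2d)\,\omega_{2^j}.
\]
Here $A_0=0$. Put $A_J=I$ and $D_j=A_{j+1}-A_j$. Then $\sum_{j<J}D_j=I$, the rank $r_j$ of $D_j$ is at most $3\cdot2^j$, and $\E\norm{D_jZ}\le C\ln(2d)\,\omega_{2^j}$. Ignore any $j$ with $r_j=0$.

Let $\Pi_j$ be the orthogonal projector onto $(\ker D_j)^\perp$, and let $\bar X$ be the sample mean. By Gaussian concentration, the event
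\[
|\Pi_j(\bar X-\theta)|\le\Delta_j:=10\sqrt{2^j/n}\qquad\text{for all }j<J
\]
has probability at least $0.9$. Take it as the typical set.

Draw independent vectors $\xi_j$ in the range of $\Pi_j$. If $L\ge r_j$, use the density proportional to $\exp(-\eps|z|/(2J\Delta_j))$. Otherwise use a spherical Gaussian with standard deviation $6J\Delta_j\sqrt L/\eps$. On any two typical databases, the laws of $\Pi_j\bar X+\xi_j$ are $(\eps/J,\delta/J)$-close. This follows from the triangle inequality in the first case and from~\eqref{eq:tail} in the second. By composition, the output
\[
Y=\sum_jD_j(\Pi_j\bar X+\xi_j)=\bar X+\sum_jD_j\xi_j
\]
is distributionally private. In both cases $\E|\xi_j|\le6J\Delta_j\sqrt{r_j\min\{r_j,L\}}/\eps$. Spherical symmetry then gives
\[
\E\norm{D_j\xi_j}=\frac{\E|\xi_j|}{\E|\Pi_jZ|}\,\E\norm{D_jZ}\le CJ\ln(2d)\,\Gamma .
\]
Sum over $j$, add $\E\norm{\bar X-\theta}\le\Gamma$, and apply Markov's inequality.
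\end{proof}

\section{Proofs of Theorem~\ref{thm:learn} and Corollary~\ref{cor:cube}}\label{app:learn}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Identify a shattered set with $\{1,\dots,d\}$. Under $P_\theta$, a record consists of a uniform point $j$ and the sign of an $N(\sqrt d\,\theta^{(j)},1)$ variable. Data processing gives $H(P_\theta,P_{\theta'})\le|\theta-\theta'|/2$.

To simulate a database from $W=\theta+Z/\sqrt{2n}$, draw the points $j_1,\dots,j_n$ and let $B$ have rows $\sqrt d\,e_{j_i}$. By Chebyshev's inequality for the counts, $\onorm B^2\le2n$ with probability at least $1-d^2/n$. In that case, adding $N(0,I-BB^T/(2n))$ noise to $BW$ gives an $N(B\theta,I)$ vector, whose signs are the labels. The family is thus $\sqrt2$-regular at every $n\ge5d^2$.

Put $R=100\alpha/\sqrt d$ and write $g=\theta_0/R$, with coordinates $g^{(j)}$. For $\alpha\le1/100$, the mean label at $j$ has the sign of $g^{(j)}$ and absolute value at least $50\alpha\min\{|g^{(j)}|,1\}$. Let $y\in\{-1,1\}^d$ be the learner's predictions, and let $S=\{j:y_j\ne\sgn g^{(j)}\}$. Excess risk at most $\alpha$ implies $\sum_{j\in S}\min\{|g^{(j)}|,1\}\le d/50$.

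For large $d$, with probability at least $0.9$,
\[
\sum_j|g^{(j)}|\ge0.75d\qquad\text{and}\qquad\sum_j(|g^{(j)}|-3)_+\le0.01d .
\]
If the learner also succeeds, then $\sum_{j\in S}|g^{(j)}|\le0.07d$, and so $\ip yg\ge d/2$. Theorem~\ref{thm:graph}(ii), with $u=y/\sqrt d$ and $t=\sqrt d/2$, gives $n\ge c\,\Xi(d)$. Remark~\ref{rem:pad} applies with $n_1=\lceil5d^2+b\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
The upper bound combines a packing argument~\cite{HT10} with the concentration argument of~\cite{CLN16}. The output laws of the given algorithm on any two databases are within a factor $e^{n_0}$. Hence a set of values $t(P)$ at mutual distances greater than $2\alpha$ has at most $e^{n_0}/0.9$ elements. Round the output to a maximal such set $\mathcal N$. The accuracy becomes $4\alpha$.

Run the rounded algorithm on $n_0$ records sampled without replacement from $n$. The result $A$ is $(2n_0/n)$-differentially private~\cite{BBG18}. For each possible output $y\in\mathcal N$, the function $X\mapsto\ln A(X)(\{y\})$ therefore has bounded differences $2n_0/n$. By McDiarmid's inequality, under any population and with probability at least $1-\beta$, all these functions lie within
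\[
n_0\sqrt{2\ln(2|\mathcal N|/\beta)/n}
\]
of their means. This is at most $\eps/2$ at the stated sample size.

For optimality, consider $N(\theta,I_d)$ with $|\theta|<1$ and a small constant $\alpha$. Private hypothesis selection~\cite{BKSW19} among $e^{O(d)}$ candidates solves this problem with $n_0=O(d)$. Theorem~\ref{thm:main} shows that accuracy $4\alpha$ with $\delta=0$ needs $c\,d^2(d+b)/\eps^2$ records.
\end{proof}

\section{An example with binary records}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
For differential privacy, choose $j$ uniformly and output the sign of the $j$th column sum plus Laplace noise of scale $2$. With a constant number of records, the failure probability is at most $1/200+1/200$.

Now let $A$ be a $(1,0,1/10)$-distributionally private solution with $n\le\log_2d-5$. For $\theta\in\{\pm1/2\}^d$, let $Q_\theta$ be its output law conditioned on $X\in\Sset_n(P_\theta)$. Put
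\[
a(\theta,j)=d\,Q_\theta(j,\sgn\theta_j),\qquad a'(\theta,j)=d\,Q_\theta(j,-\sgn\theta_j).
\]
Let $S$ contain the $d/200$ indices with the largest values of $a(\theta,j)$. If we shrink the means in $S$ slightly towards zero, every answer in $S$ becomes wrong. The unconditioned output law is continuous in the means. Hence, under $P_\theta$, the event that the sign is wrong or the index lies in $S$ has probability at most $0.01$. Under $Q_\theta$ it has probability at most $1/90$. In particular $a(\theta,j)\le200/90<3$ outside $S$, and
\begin{equation}\label{eq:avg}
\frac1d\sum_j\min\{a(\theta,j),3\}\ge\frac{89}{90},\qquad\frac1d\sum_ja'(\theta,j)\le\frac1{90}.
\end{equation}

Draw $\theta$ uniformly from $\{\pm1/2\}^d$, then $X\sim P_\theta^n$, and then $\theta'$ from the posterior given $X$. The pairs $(\theta_j,\theta_j')$ are i.i.d., and their law is invariant under a change of sign. Thus the set $I=\{j:\theta_j\ne\theta_j'\}$ is independent of $\theta$, and also independent of $\theta'$. If $f_+$ and $f_-$ are the two possible laws of a column, then
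\[
\Prob[j\in I]=\sum_{x\in\{-1,1\}^n}\frac{f_+(x)f_-(x)}{f_+(x)+f_-(x)}\ge2^n\cdot\frac{4^{-n}}2\ge\frac{16}d .
\]
Choose $J$ uniformly from $I$, or from all indices if $I$ is empty. Then $J$ is uniform and independent of each of $\theta$ and $\theta'$.

With probability at least $0.8-e^{-16}>0.79$, the set $I$ is nonempty and $X$ is typical for both $P_\theta$ and $P_{\theta'}$. On this event $Q_\theta\le e^2Q_{\theta'}$ and $\theta'_J=-\theta_J$, so $a(\theta,J)\le e^2a'(\theta',J)$. Taking expectations and using~\eqref{eq:avg},
\[
\frac{89}{90}\le\frac{e^2}{90}+3\cdot0.21<0.72,
\]
a contradiction.
\end{proof}

\end{document}
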